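# Scaling laws of ERM for agnostic learning with multiple targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Xu (2025) proved that empirical risk minimization (ERM) over any infinite VC class has agnostic universal rate $o(n^{-1/2})$. This rate is an envelope over all distributions. It does not say what the learning curve of one problem looks like, or whether that curve has an exponent at all.

We prove a dichotomy for single distributions. Consider a semialgebraic problem, such as a ReLU network of fixed architecture under a piecewise polynomial distribution on polytopes, whose set of risk minimizers is doubling. Its learning curve is either exponentially small or equal to $n^{-\alpha+o(1)}$ for some $\alpha>1/2$. When $\alpha<1$, every ERM has this exponent. When $\alpha\ge1$, it is the worst-case exponent among learners allowed $n^{o(1)}$ extra training mistakes. The exponent comes from averaging the local rates of the minimizers against the law of the minimizer selected by pure noise. It can be transcendental: for halfplanes with inputs uniform on three parallel segments, we obtain $\alpha=\frac23+\frac{\pi}{6\arccos(-1/3)}$. Margin conditions and metric entropy therefore cannot determine scaling exponents. Without the doubling hypothesis the dichotomy is false.

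## 1 Introduction

Universal learning (Bousquet et al., 2021) studies how the error decays when the distribution is fixed and the sample grows. Hanneke and Xu (2025) classified agnostic ERM in this model. The rate is $e^{-n}$ for finite classes, $o(n^{-1/2})$ for infinite VC classes, and arbitrarily slow otherwise. The middle category contains both thresholds and neural networks. Its lower bound uses distributions with widely separated scales, and holds along a sparse sequence of sample sizes. Measured learning curves are much more regular, and are commonly fitted by exponentials or power laws (Cohn and Tesauro, 1992; Rosenfeld et al., 2020).

When the best classifier is unique, a margin condition suggests an exponent. An agnostic problem, however, can have many best classifiers, called *targets*. Hanneke and Xu identify this as the reason why the structure of the class around one target does not control ERM. Different targets can be learnable at different rates, and the sample decides which one ERM approaches.

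**Question 1.** *Given one concept class and one distribution, both with a finite algebraic description, does the learning curve of ERM have a scaling exponent? If so, what determines it?*

We answer both parts whenever the set of targets has finite doubling dimension. That set may be a singular continuum, and the class itself need not be doubling.

### 1.1 Notations and preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a VC class satisfying the usual measurability conditions, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$. Write $\mathrm{er}(h)$ for the error rate and $\widehat{\mathrm{er}}(h)$ for the empirical error rate on $n$ independent examples. Set
$$\Delta(h)=\mathrm{er}(h)-\inf_{g\in\mathcal H}\mathrm{er}(g),\qquad d(h,g)=P_{\mathcal X}(h\ne g).$$
The closure $\overline{\mathcal H}$ in $L_1(P_{\mathcal X})$ is compact, and $B(h,r)$ denotes an open ball in it. The *target set* and the distance to it are
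$$T=\{t\in\overline{\mathcal H}:\Delta(t)=0\},\qquad \rho(h)=d(h,T).$$
Note that $\Delta\le\rho$. The problem has a *gap* if the positive values of $\Delta$ are bounded away from zero. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $(\mathcal H,P)$.

**Definition 1 (Exact exponent).** A *near-ERM* outputs $\hat h_n\in\mathcal H$ with $\widehat{\mathrm{er}}(\hat h_n)\le\min_{\mathcal H}\widehat{\mathrm{er}}+\kappa_n/n$, for a deterministic tolerance $\kappa_n\le n^{o(1)}$. Its learning curve is $\mathcal E(n)=\mathbb E\Delta(\hat h_n)$. The problem has *exact exponent* $\alpha$ if every near-ERM satisfies $\mathcal E(n)\le n^{-\alpha+o(1)}$ and some near-ERM satisfies $\mathcal E(n)=n^{-\alpha+o(1)}$.

As in Hanneke and Xu (2025), the worst-case learner may depend on $P$. Here the lower bound must hold for all large $n$.

**Definition 2 (Tame problem).** The pair $(\mathcal H,P)$ is *tame* if $\mathcal H=\{h_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^k$, and the functions $d(h_\theta,h_{\theta'})$ and $\mathrm{er}(h_\theta)$ are definable in a polynomially bounded o-minimal structure on the real field.

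The reader may take "definable" to mean "semialgebraic". Halfspaces, decision trees of bounded size and ReLU networks of fixed architecture are tame whenever each class-conditional law is a finite mixture of polynomial densities on bounded polytopes, of any dimensions. Indeed, their decision regions are Boolean combinations of boundedly many halfspaces with coefficients polynomial in $\theta$. The integral of a polynomial over a polytope is semialgebraic in these coefficients, by Cramer's rule and triangulation.

**Definition 3 (Doubling).** The set $T$ is *doubling* if each of its balls can be covered by a bounded number of balls of half the radius.

Finite target sets are doubling. So are those on which $d$ is comparable to a Euclidean distance between parameters. The latter holds for homogeneous halfspaces, with arbitrary labels, when the direction of the input has a density bounded above and below.

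### 1.2 Related works

**Universal learning.** Bousquet et al. (2021) determined the optimal realizable rates, and Hanneke and Moran (2026) the optimal agnostic rates. Hanneke and Xu (2024, 2025) treated ERM. These theorems describe the slowest curves in a family of distributions.

**Distribution-dependent rates.** Margin conditions give polynomial upper bounds and minimax lower bounds (Tsybakov, 2004; Massart and Nédélec, 2006). Koltchinskii (2006) and Hanneke and Xu (2025) allow multiple targets through the modulus
$$\sigma^2(\epsilon)=\sup\{\rho(h):\Delta(h)\le\epsilon\},$$
which measures the hardest target. Lecué and Mendelson (2010) derive lower bounds from multiple minimizers by perturbing the problem with $n$. Kim and Pollard (1990) obtain limit laws at a unique nondegenerate minimizer. Watanabe (2009) derives rational learning coefficients for Bayesian prediction in singular analytic models. To our knowledge, no earlier result establishes an exponent for ERM under the zero–one loss with a general continuum of targets.

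**Persistence probabilities.** We use several ideas from the study of Gaussian processes that stay below a barrier. Molchan (1999) related such probabilities to the location of the maximum, and Li and Shao (2004) estimated them scale by scale. Aurzada and Dereich (2013) moved barriers by Cameron–Martin shifts. Dembo and Mukherjee (2015) decoupled long blocks of stationary processes. Our processes need not be stationary or self-similar, and o-minimality takes the place of those assumptions. Definable approximation of volumes goes back to Karpinski and Macintyre (1997).

## 2 Main Results

Our main theorem answers the first part of Question 1.

**Theorem 4 (Scaling law).** *Let $(\mathcal H,P)$ be tame, with a doubling target set.*

- *If there is a gap, every near-ERM satisfies $\mathcal E(n)\le e^{-n/C}$ for all large $n$.*
- *If there is no gap, the problem has an exact exponent $\alpha\in(1/2,\infty)$. If $\alpha<1$, then every near-ERM, and in particular every ERM, satisfies $\mathcal E(n)=n^{-\alpha+o(1)}$.*

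The restriction $\alpha<1$ in the last sentence is necessary. Noiseless thresholds under the uniform law have $\alpha=1$, but an ERM that breaks ties toward the target has no excess risk.

To identify $\alpha$, let $W$ be Gaussian white noise on $L_2(P_{\mathcal X})$, so that $W(h)-W(g)$ has variance $d(h,g)$. It has continuous paths on $\overline{\mathcal H}$. Its maximizer over $T$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

**Definition 5 (Target-averaged rate).** The *selection measure* $\nu$ is the law of $\arg\max_{t\in T}W(t)$. For real $n\ge1$, put $r_n(h)=\max\{\rho(h),1/n\}$, and call $h\in\mathcal H$ *$n$-admissible* if $n\Delta(h)^2\le r_n(h)$. The *local rate* at $t$ and its average are
$$\phi_n(t)=\sup\{\Delta(h):h\text{ is }n\text{-admissible},\ d(h,t)<3r_n(h)\},\qquad \Lambda(n)=\int_T\phi_n\,d\nu .$$

Admissibility says that the excess risk of $h$ is hidden by the noise in its comparison with the nearest target. The next theorem does not need tameness.

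**Theorem 6 (Averaging formula).** *Let $\mathcal H$ be any VC class and $P$ any distribution with a doubling target set. If $\Lambda(n)=n^{-\alpha+o(1)}$ with $\alpha\in(1/2,\infty)$, then the problem has exact exponent $\alpha$. If $\alpha<1$, every near-ERM attains it.*

For finite $T$, every target has positive $\nu$-mass, and the hardest one sets the rate. If $\sigma^2(\epsilon)\asymp\epsilon^\beta$, this gives the classical exponent $1/(2-\beta)$. For infinite $T$, the hardest targets may be selected rarely, and the selection probability enters the exponent.

This already happens for halfplanes. For $q\ge1$, let $P_q$ have its inputs on $\{-1,0,1\}\times[-1,2]$, uniform on each segment, with segment weights in the ratio $1:q:1$. Let $\eta(i,z)$ be the probability of label $1$. Put $\eta=0$ for $z<0$, $\eta=1$ for $z>1$, and
$$\eta(\pm1,z)=\frac12-\frac z{16},\qquad \eta(0,z)=\frac12+\frac z{4q}\qquad(0\le z\le1).$$

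**Theorem 7 (A transcendental exponent).** *Under $P_q$, every ERM over halfplanes satisfies $\mathcal E(n)=n^{-\alpha(q)+o(1)}$, where*
$$\alpha(q)=\frac23+\frac{\pi}{6\arccos\big(-q/(q+2)\big)}.$$
*The number $\alpha(1)=0.9407\ldots$ is transcendental. For any two values of $q$, the metrics $d$ agree up to constant factors, and so do the excess risks $\Delta$.*

Since $\alpha(q)$ is strictly decreasing, no complexity measure that sees $d$ and $\Delta$ only up to constants can determine the exponent. This applies to margin exponents, entropy exponents and the order of $\sigma^2$. Here the hardest target has local rate $n^{-2/3}$, while $\alpha(q)>5/6$.

**Proposition 8 (Doubling cannot be dropped).** *There is a tame problem on which every near-ERM satisfies $e^{-Cn^{1/3}}\le\mathcal E(n)\le Ce^{-\log^2n}$ for all large $n$.*

| Tame problem | Learning curve | Exponent |
|---|---|---|
| Gap | exponentially small | none |
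| No gap, finite $T$ | $n^{-\alpha+o(1)}$ | set by the hardest target |
| No gap, doubling $T$ | $n^{-\alpha+o(1)}$ | set by $\Lambda$, possibly transcendental |
| No gap, general $T$ | can be neither | can be infinite |

*Table 1: Learning curves under a single distribution.*

## 3 Target-averaged rates

This section proves Theorem 6. Its lemmas are proved in Appendix A, and standard tools are collected in Appendix D.

Throughout, $T$ is doubling, $n$ is large and $L=\log n$. The letter $K$ denotes any sequence with $L^3\le K\le n^{o(1)}$. Factors $n^{o(1)}$ may depend on this sequence, but are uniform in all hypotheses and radii.

Fix a countable dense set $T_0\subseteq T$, with a representative for each element, and let $G_n(h)=\sqrt n(\mathrm{er}(h)-\widehat{\mathrm{er}}(h))$. By Borel–Cantelli, almost surely each $u\in T_0$ agrees on the sample with members of $\mathcal H$ arbitrarily close to it. A near-ERM with $\kappa_n\le K$ therefore satisfies
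$$G_n(u)+\sqrt n\,\Delta(\hat h_n)\le G_n(\hat h_n)+K/\sqrt n\qquad(u\in T_0).\tag{1}$$
By Lemma 15, on an event $\Omega_n$ of probability at least $1-Ce^{-L^2}$,
$$|G_n(h)-G_n(g)|\le L^3\sqrt{d(h,g)+1/n}\qquad(h,g\in\mathcal H\cup T_0).\tag{2}$$

For $h\in\overline{\mathcal H}$, a set $I$ of positive radii and a continuous barrier $f$, define the cost
$$\Gamma_h(I;f)=-\log\mathbb P\big(W(u)-W(h)\le f(u)\text{ for all }u\in T\text{ with }d(u,h)\in I\big).$$
Write $\Gamma_h(I)=\Gamma_h(I;0)$ and $p(h,r)=e^{-\Gamma_h([r,\infty))}$. Uniqueness of the maximizer gives
$$p(t,r)\le\nu(B(t,r))\qquad(t\in T).\tag{3}$$
*Shell $j$* around $h$ consists of the targets $u$ with $e^{-j}\le d(u,h)<e^{1-j}$.

**Lemma 9.** *The following hold uniformly in $h$.*

*(a) $\Gamma_h(I\cup I')\le\Gamma_h(I)+\Gamma_h(I')$, and $\Gamma_h([r,R))\le C(1+\log(R/r))$ for $r<R$. In particular, $p(h,R)\le C(R/r)^Cp(h,r)$, and $p(h,r)\ge r^C/C$ for $r\le1$.*

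*(b) Suppose $|f(u)|\le b_j\sqrt{d(u,h)}$ whenever $u$ is in shell $j$ and $d(u,h)\in I$. Then $\big|\sqrt{\Gamma_h(I;f)}-\sqrt{\Gamma_h(I)}\big|\le C\|b\|_2$.*

The next lemma compares rare events for the sample with the selection measure.

**Lemma 10.** *There is a constant $C_0\ge3$ such that the following hold for $r\in[1/n,1]$ and $h\in\mathcal H\cup T_0$.*

*(a) If $h\in T_0$, then $\mathbb P\big(\sup_{T_0}G_n\le G_n(h)+K\sqrt r\big)\le n^{o(1)}\nu(B(h,r))$.*

*(b) We have $\nu(B(h,Kr))\le n^{o(1)}p(h,r)$. If $\rho(h)\le r$, then also $p(h,r)\le n^{o(1)}\nu(B(h,3r))$.*

*(c) Let $E(h,r)$ be the event that $\Omega_n$ holds and*
$$G_n(h)-G_n(u)\ge2\min\{\sqrt{d(u,h)},K^2\sqrt r\}\quad\text{for all }u\in T_0\text{ with }d(u,h)\ge r.$$
*If $\Delta(h)\le n^{-1/2}$ and $r\ge L^{C_0}/n$, then $\mathbb P(E(h,r))\ge n^{-o(1)}\nu(B(h,K^5r))$.*

For $\mathcal C\subseteq\mathcal H$, put $U_n(\mathcal C)=T\cap\bigcup_{h\in\mathcal C}B(h,3r_n(h))$.

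**Lemma 11.** *If $r\in[1/n,1]$ and $r\le r_n<2r$ on $\mathcal C$, then every near-ERM satisfies $\mathbb P(\hat h_n\in\mathcal C,\ \Omega_n)\le n^{o(1)}\nu(U_n(\mathcal C))$.*

**Proof of Theorem 6.** Let $K=\max\{L^3,\kappa_n\}$. An *$(r,\delta)$-cell*, with $r\ge1/n$, is a set of hypotheses on which $r\le r_n<2r$ and $\delta\le\Delta<2\delta$.

*Upper bound.* On $\Omega_n$, inequalities (1) and (2) give $n\Delta(\hat h_n)^2\le9K^2r_n(\hat h_n)$. Split the hypotheses satisfying this inequality and $\Delta\ge n^{-\alpha-1}$ into $O(L^2)$ cells. They are $n'$-admissible for $n'=n/(9K^2)$, because $r_n\le r_{n'}$. Each cell thus has $\delta\,\nu(U_n(\mathcal C))\le\Lambda(n')$. By Lemma 11,
$$\mathcal E(n)\le n^{o(1)}\Lambda(n')+n^{-\alpha-1}+Ce^{-L^2}\le n^{-\alpha+o(1)}.$$

*Lower bound, step 1: a dominant cell.* Split the $n$-admissible hypotheses with $\Delta\ge n^{-\alpha-1}$ into $O(L^2)$ cells. We have $\Lambda(n)\le n^{-\alpha-1}+\sum2\delta\,\nu(U_n(\mathcal C))$. So some $(r,\delta)$-cell $\mathcal C$, with $V=\nu(U_n(\mathcal C))$, satisfies
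$$\delta V\ge n^{-\alpha-o(1)},\qquad n\delta^2\le2r,\qquad V\ge r^{-1/2}n^{1/2-\alpha-o(1)}.\tag{4}$$
The third inequality follows from the first two.

Let $R=\max\{r,K^{C_0}/n\}$, and let $N$ be a maximal $2K^4R$-separated subset of $\mathcal C$. The events $E(h,R)$, $h\in N$, are disjoint. To see this, take distinct $h,h'\in N$ and $t'\in T_0$ within $2R$ of $h'$. Then $d(h,t')\ge K^4R$, so on $E(h,R)$,
$$G_n(h)\ge G_n(t')+2K^2\sqrt R\ge G_n(h')-K\sqrt{3R}+2K^2\sqrt R>G_n(h').$$
On $E(h',R)$ the reverse inequality holds. The balls $B(h,K^5R)$, $h\in N$, cover $U_n(\mathcal C)$. By Lemma 10(c), the union $E$ of these events has
$$\mathbb P(E)\ge n^{-o(1)}V.\tag{5}$$

*Step 2: distant hypotheses with much smaller risk are rarely chosen.* Fix $\epsilon>0$, and set
$$\bar r=\max\{r/(10K^2),1/n\},\qquad\mathcal B=\{h:\rho(h)\ge\bar r,\ \Delta(h)<\delta n^{-\epsilon}\}.$$
Since $\Delta>0$ on $\mathcal B$, we can split it into $(r',\delta')$-cells $\mathcal C'$ with $r'=2^i\bar r$, $i\ge0$, and $\delta'=2^{-j}\delta n^{-\epsilon}$, $j\ge1$. The members of $\mathcal C'$ are $n'$-admissible for
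$$n'=\frac{r'}{4\delta'^2}\ge\frac{n^{1+2\epsilon}}{20K^2}\ge n^{1+\epsilon},$$
and $r_{n'}=r_n=\rho$ on $\mathcal C'$. Hence
$$\nu(U_n(\mathcal C'))\le\Lambda(n')/\delta'\le2\bar r^{-1/2}\sqrt{n'}\,\Lambda(n').$$
For fixed $r'$, the values $n'$ form a geometric progression. As $\alpha>1/2$, these bounds sum to at most $\bar r^{-1/2}n^{(1+\epsilon)(1/2-\alpha)+o(1)}$. Apply Lemma 11 once for each of the $O(L)$ values of $r'$. With (4) and (5), we obtain
$$\mathbb P(\hat h_n\in\mathcal B,\ \Omega_n)\le r^{-1/2}n^{(1+\epsilon)(1/2-\alpha)+o(1)}\le\tfrac12\mathbb P(E).\tag{6}$$

*Step 3: the case $R=r$.* Here $\rho\ge r$ on $\mathcal C$. On $E(h,r)$, every $u\in T_0$ satisfies
$$\sqrt n\big(\widehat{\mathrm{er}}(u)-\widehat{\mathrm{er}}(h)\big)\ge2\sqrt r-\sqrt{2r}\ge\sqrt r/2.$$
It follows that $G_n(\hat h_n)-G_n(u)\ge\sqrt r/2-K/\sqrt n\ge\sqrt r/3$ for all $u\in T_0$. By (2), $\rho(\hat h_n)\ge r/(9K^2)-1/n\ge\bar r$. So on $E$, either $\hat h_n\in\mathcal B$ or $\Delta(\hat h_n)\ge\delta n^{-\epsilon}$. Now (4)–(6) give
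$$\mathcal E(n)\ge\tfrac12\delta n^{-\epsilon}\mathbb P(E)\ge n^{-\alpha-\epsilon-o(1)}.\tag{7}$$
If $\alpha<1$, then (4) gives $r\ge n^{1-2\alpha-o(1)}$, so $R=r$ for all large $n$. Letting $\epsilon\to0$ proves the last assertion of the theorem.

*Step 4: the case $R>r$.* It remains to construct one near-ERM satisfying (7) for all large $n$. Carry out the steps above for an exact ERM $\hat h_n$, with $K=L^3$. If $R=r$, output $\hat h_n$. Otherwise, output a member of $N$ that makes at most $3K\sqrt{2nR}$ more mistakes than $\hat h_n$, or $\hat h_n$ itself if there is none. This tolerance is polylogarithmic.

On $E(h,R)$, the hypothesis $h$ makes at most $2K\sqrt{2nR}$ more mistakes than the best member of $T_0$, by (2) and admissibility. If $\rho(\hat h_n)<\bar r$, then by (2), $\hat h_n$ makes at most $K\sqrt{2nR}$ fewer mistakes than that member. The output then lies in $N$. Thus, on $E$, the output has excess risk at least $\delta n^{-\epsilon}$ unless $\hat h_n\in\mathcal B$. Again (7) follows. ∎

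## 4 Existence of the exponent

A positive definable function of $n$ always has an exponent. We cannot apply this directly to $\Lambda$: in Theorem 7 the problem is semialgebraic and the exponent of $\Lambda$ is irrational. Instead we approximate $\Lambda$ within a factor $n^{\epsilon}$, for every $\epsilon>0$. The lemmas of this section are proved in Appendix B.

The first step shows that costs are almost additive over long blocks of scales, and that boundedly many targets determine the cost of a block.

**Lemma 12.** *Let $m$ be a large integer, $s>0$, and $I_k=[se^{km},se^{(k+1)m})$. The following hold with $C$ independent of $h,s,m,J$.*

*(a) There is a set $F$ of at most $m^C$ targets, at distances from $h$ in $I_0$, such that $\mathbb P(W(u)\le W(h)\text{ for all }u\in F)\le Ce^{-\Gamma_h(I_0)}$.*

*(b) $0\le\sum_{k=0}^{J-1}\Gamma_h(I_k)-\Gamma_h\big(\bigcup_{k=0}^{J-1}I_k\big)\le CJ\sqrt m$.*

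The number of blocks grows with $n$. In a tame problem, however, a rounded block cost changes only boundedly many times as the scale varies. This gives the next lemma.

**Lemma 13.** *If the problem is tame, then for every $\epsilon>0$ there is a positive definable function $w$ with $|\log p(h,r)-\log w(h,r)|\le\epsilon\log(1/r)+C_\epsilon$ for all $h\in\mathcal H$ and $r\in(0,1]$.*

We also need to count hypotheses. Let $M(S,r)$ be the largest size of a subset of $S$ with pairwise distances at least $r$.

**Lemma 14.** *Let the problem be tame and $a\in[0,1]$ be rational. Let $(S_n)$ be a definable family of subsets of $\mathcal H$ with $\rho\le n^{-a}$ on $S_n$. Then either $S_n$ is eventually empty, or $\log M(S_n,6n^{-a})/\log n$ has a finite limit.*

**Proof of Theorem 4.** The gap case follows the argument of Hanneke and Xu (2025). Positive excess risk forces $\sup_{\mathcal H}|\widehat{\mathrm{er}}-\mathrm{er}|$ to exceed a fixed constant. The mean of this supremum tends to zero, so McDiarmid's inequality gives the exponential bound.

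Suppose there is no gap. By compactness,
$$\rho(h)=\sup_{\tau>0}\ \inf\{d(h,g):g\in\mathcal H,\ \Delta(g)\le\tau\},$$
so $\rho$ and $\sigma^2$ are definable. Compactness also gives $\sigma^2(\epsilon)\to0$. Hence $\rho\lesssim\Delta^\beta$ for some $\beta\in(0,1]$, and $\Lambda(n)\lesssim n^{-1/(2-\beta)}$.

The range of $\Delta$ is definable and accumulates at zero, so it contains $1/n$ for all large $n$. A hypothesis $h$ with $\Delta(h)=1/n$ is admissible, and $B(h,3r_n(h))$ contains a ball of radius $1/n$ around a target. By (3) and Lemma 9(a), $\Lambda(n)\ge n^{-A}$ for some integer $A$. Enlarge $A$ so that also $p(h,1/n)\ge n^{-A}$ for every $h$. By Theorem 6, it remains to prove that $\log\Lambda(n)/\log n$ converges.

Let $\epsilon$ be the reciprocal of a large integer, and take $w$ from Lemma 13. Consider multiples $a\in[0,1]$ and $b,c\in[-1,A+1]$ of $\epsilon$. Let $S_n(a,b,c)$ consist of the $n$-admissible $h$ with
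$$r_n(h)\in(n^{-a-\epsilon},n^{-a}],\quad\Delta(h)\in(n^{-b-\epsilon},n^{-b}],\quad w(h,n^{-a})\in(n^{-c-\epsilon},n^{-c}].$$
These are finitely many definable families. For large $n$ they cover all admissible hypotheses with $\Delta\ge n^{-A-1}$.

Let $N$ be a largest $6n^{-a}$-separated subset of one such set $S_n$. Then $U_n(S_n)$ is covered by the balls $B(h,9n^{-a})$, $h\in N$. It also contains the disjoint sets $T\cap B(h,3r_n(h))$, $h\in N$. By Lemmas 9(a), 10(b) and 13, each of these balls has $\nu$-measure $n^{-c+O(\epsilon)}$ for large $n$. The implied constant does not depend on $\epsilon$. Therefore
$$\Lambda(n)=n^{O(\epsilon)}\max_{a,b,c}\ n^{-b-c}M\big(S_n(a,b,c),6n^{-a}\big).$$
The maximum has an exponent by Lemma 14. So the upper and lower limits of $\log\Lambda(n)/\log n$ differ by $O(\epsilon)$. Let $\epsilon\to0$. ∎

## 5 Transcendental rates

We now compute $\Lambda$ for $P_q$. Proposition 8 is proved in Appendix C.

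**Proof of Theorem 7.** *The targets.* Let $\omega=1/(3q+6)$ be the density on each outer segment. Let $h_{u,v}$ predict $1$ above the line through $(-1,u)$ and $(1,v)$. Its threshold on the middle segment is $(u+v)/2$. For $u,v\in[0,1]$,
$$\mathrm{er}(h_{u,v})-\mathrm{er}(h_{0,0})=\frac\omega{16}\big((u+v)^2-u^2-v^2\big)=\frac{\omega uv}8.$$
For general $u,v$, let $\bar u,\bar v$ be their projections onto $[0,1]$, and put
$$\tau=\min\{1,|u-\bar u|\}+\min\{1,|v-\bar v|\}.$$
The noiseless parts of the outer segments contribute error $\omega\tau$. The projected middle threshold is within $\tau$ of $(\bar u+\bar v)/2$. Hence
$$\omega(\tau/2+\bar u\bar v/8)\le\mathrm{er}(h_{u,v})-\mathrm{er}(h_{0,0})\lesssim\tau+\bar u\bar v.\tag{8}$$
Any other halfplane mislabels a whole noiseless unit interval of the left segment, at cost $\omega$. It gains at most $\omega/8$ over $h_{0,0}$ on the noisy parts. Consequently
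$$T=\{h_{s,0}:0\le s\le1\}\cup\{h_{0,s}:0\le s\le1\}.$$
On $T$, the metric $d$ is comparable to the Euclidean distance between parameters, so $T$ is doubling. These estimates also show that $\Delta$ changes only by constant factors with $q$. The same is immediate for $d$.

*The selection measure.* Along the two branches of $T$, the process $W-W(h_{0,0})$ is a pair of Brownian motions. Each has variance $\omega(1+q/2)s$, and their cross-covariance is $\omega(q/2)\min\{s,s'\}$. Their correlation is thus $q/(q+2)$. Both are nonpositive exactly when an underlying standard planar Brownian motion lies in a wedge of angle $\vartheta=\arccos(-q/(q+2))$.

Put $\zeta=\pi/(2\vartheta)\in(1/2,1)$. Lemma 19 gives $p(h_{0,0},r)\asymp r^\zeta$. By (3) and Lemma 10(b),
$$r^\zeta\lesssim\nu(B(h_{0,0},r))\le n^{o(1)}r^\zeta\qquad(1/n\le r\le1).\tag{9}$$

*The local rates.* Let $t$ have parameter $s$ on either branch, and let $h$ contribute to $\phi_n(t)$. If $\rho(h)<1/n$, then $\Delta(h)\le1/n$. Otherwise $h=h_{u,v}$ for large $n$. Write $a=\min\{\bar u,\bar v\}$ and $b=\max\{\bar u,\bar v\}$. Then $\rho\lesssim a+\tau$, and $d(h,t)<3\rho$ gives $s\lesssim b+\rho$. By (8),
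$$\rho(\rho+s)\lesssim(a+\tau)(b+\tau)\lesssim\Delta.$$
Together with $n\Delta^2\le\rho$, this yields $\phi_n(t)\lesssim\min\{n^{-2/3},1/(ns)\}$. Sum over dyadic ranges of $s$, using (9) and $\zeta<1$. We get $\Lambda(n)\le n^{-(2+\zeta)/3+o(1)}$.

Conversely, take $h=h_{z,z}$ with $z=n^{-1/3}$. It has $\Delta(h)=\omega z^2/8$ and $\omega z\le\rho(h)\lesssim z$, so it is admissible. Lemma 10(b) and (9) give
$$\nu(B(h,3\rho(h)))\ge n^{-o(1)}\nu(B(h,K\rho(h)))\ge n^{-o(1)}z^\zeta.$$
Thus $\Lambda(n)=n^{-(2+\zeta)/3+o(1)}$. This exponent is $\alpha(q)<1$, and Theorem 6 applies.

*Transcendence.* For $q=1$, the number $2\cos\vartheta=-2/3$ is not an algebraic integer, so $\vartheta/\pi$ is irrational. If $\vartheta/\pi$ were algebraic, the Gelfond–Schneider theorem would make $e^{i\vartheta}=(-1)^{\vartheta/\pi}$ transcendental. But $e^{i\vartheta}=(-1+2\sqrt2\,i)/3$. ∎

## 6 Conclusion and Future Work

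For a tame problem with a doubling target set, the worst-case learning curve is exponentially small or has a scaling exponent. That exponent combines two quantities: how hard each target is to learn, and how often the noise selects it.

Three questions remain open. The first is whether an exponent in $(1/2,\infty]$ exists for every tame problem, without doubling. The second is whether the worst exact ERM has an exponent when $\alpha\ge1$, where single training examples can matter. The third is to identify the factor $n^{o(1)}$.

## References

- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- R. Bañuelos and R. Smits. Brownian motion in cones. *Probab. Theory Related Fields*, 1997.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
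- D. Cohn and G. Tesauro. How tight are the Vapnik–Chervonenkis bounds? *Neural Computation*, 1992.
- A. Dembo and S. Mukherjee. No zero-crossings for random polynomials and the heat equation. *Ann. Probab.*, 2015.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
- S. Hanneke and M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024.
- S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. *COLT*, 2025. arXiv:2506.14110.
- M. Karpinski and A. Macintyre. Approximating the volume of general Pfaffian bodies. *Structures in Logic and Computer Science*, 1997.
- J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.
- V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 2006.
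- J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 1975.
- G. Lecué and S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, 2010.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- W. Li and Q.-M. Shao. Lower tail probabilities for Gaussian processes. *Ann. Probab.*, 2004.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- C. Miller. Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.*, 1994.
- G. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*, 1999.
- J. Rosenfeld, A. Rosenfeld, Y. Belinkov and N. Shavit. A constructive prediction of the generalization error across scales. *ICLR*, 2020.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
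- F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.*, 1958.
- A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.

## Appendix A. Missing proofs from Section 3

For a fixed center $h$, write $A_u=\{x:u(x)\ne h(x)\}$, $d_u=d(u,h)$ and $X_u=W(u)-W(h)$. Multiplication by $1-2h$ is an isometry of $L_2$. So $X_u=\widetilde W(\mathbf 1_{A_u})$ for a white noise $\widetilde W$, and
$$\mathrm{Cov}(X_u,X_{u'})=P_{\mathcal X}(A_u\cap A_{u'})=\tfrac12\big(d_u+d_{u'}-d(u,u')\big)\ge0.\tag{10}$$

**Proof of Lemma 9.** We start with (b). By doubling, shell $j$ has an $(e^{-j}/2)$-net of bounded size. Let $V_j$ be the union of the sets $A_u$ over this net. Then $P_{\mathcal X}(V_j)\le Ce^{-j}$, and $P_{\mathcal X}(A_u\cap V_j)\ge e^{-j}/2$ for every $u$ in the shell. The nonnegative functions $v_j=4e^{j/2}\mathbf 1_{V_j}$ therefore satisfy
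$$\langle v_j,\mathbf 1_{A_u}\rangle\ge\sqrt{d_u}\ \text{ on shell }j,\qquad\langle v_i,v_j\rangle\le Ce^{-|i-j|/2}.$$
Put $v=\sum_jb_jv_j$. Then $\|v\|_2\le C\|b\|_2$, and $|f(u)|\le\langle v,\mathbf 1_{A_u}\rangle$ whenever $d_u\in I$. The event with barrier $f$ lies between the translates by $\pm v$ of the event with barrier $0$. Lemma 17(c) proves (b).

For (a), subadditivity follows from (10) and Lemma 17(a). Doubling and Dudley's entropy bound give $\mathbb E\sup|X_u|\le Ce^{-j/2}$ on shell $j$. So the barrier $2C\sqrt{d_u}$ is respected on that shell with probability at least $1/2$. By (b), each shell has bounded cost with barrier $0$. Summing over shells finishes the proof. ∎

**Proof of Lemma 10.** By doubling, there is a set $F\subseteq T_0$ of size at most $L^C$ with the following property: every $u\in T$ with $d_u\ge r$ has some $u'\in F$ with $d(u,u')\le L^{-20}d_u$. When $\Delta(h)\le n^{-1/2}$, Lemma 16 couples $G_n$ and $W$ on $F\cup\{h\}$, with error $L^{C_1}/\sqrt n$ for a constant $C_1\ge3$. Since $p(h,r)\ge n^{-C}$, events of probability $Ce^{-L^2}$ are negligible below.

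We first show that
$$\mathbb P\Big(\sup_{T_0}Z\le Z(h)+K\sqrt r\Big)\le n^{o(1)}p(h,r)\tag{11}$$
for $Z=W$, and also for $Z=G_n$ when $h\in T_0$. Put $K'=K+L^{C_1}$. By the coupling and Lemma 15, the event in (11) implies, up to a negligible event,
$$X_u\le2K'\sqrt r+\sqrt{d_u}/L\qquad(u\in T,\ d_u\ge r).$$
Keep only the constraints with $d_u\ge R:=K'^2r$. After division by $\sqrt{d_u}$, the barrier is $2\sqrt{R/d_u}+1/L$, on $O(L)$ shells. So Lemma 9(b) applies with $\|b\|_2\le C$. As $\Gamma_h([R,\infty))\le CL$, the probability is at most $e^{C\sqrt L}p(h,R)$. Lemma 9(a) now gives (11). Since $K$ is arbitrary, (11) also holds with any fixed multiple or power of $K$.

Part (a) follows from (11) and (3).

For (b), work on the event of Lemma 15 for $W$. If the maximizer lies in $B(h,Kr)$, then $\sup_TW\le W(h)+K^2\sqrt r$, and (11) gives the first claim. If $\rho(h)\le r$, choose $t\in T_0$ with $d(h,t)<2r$. The event defining $p(h,r)$ then implies $\sup_TW\le W(t)+4K\sqrt r$. By (11) and (3),
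$$p(h,r)\le n^{o(1)}\nu(B(t,r))\le n^{o(1)}\nu(B(h,3r)).$$

For (c), take $C_0=2C_1+6$ and consider the Gaussian event
$$X_u\le-4\min\{\sqrt{d_u},K^2\sqrt r\}-\sqrt{d_u}/L\qquad(u\in T,\ d_u\ge r/2).\tag{12}$$
Lemma 9(b) applies with $\|b\|_2^2\le C\log K$. The barrier thus changes the cost by $O(\sqrt{L\log K}+\log K)=o(L)$. So (12) has probability at least $n^{-o(1)}p(h,r)$.

Suppose that (12), the coupling and $\Omega_n$ all hold. For $u\in T_0$ with $d_u\ge r$, its net point $u'$ has $d_{u'}\ge d_u/2$, and
$$G_n(u)-G_n(h)\le X_{u'}+L^{-7}\sqrt{d_u}+2L^{C_1}/\sqrt n\le-2\min\{\sqrt{d_u},K^2\sqrt r\}.$$
The last step uses $L^{C_1}/\sqrt n\le L^{-3}\sqrt{d_u}$. Hence $\mathbb P(E(h,r))\ge n^{-o(1)}p(h,r)$. Apply (b) with $K^5$ in place of $K$. ∎

**Proof of Lemma 11.** Take $K\ge\kappa_n$. For each $h\in\mathcal C$, choose $t(h)\in T_0$ with $d(h,t(h))<2r_n(h)$. Let $N$ be a maximal $2r$-separated subset of these targets. The balls $B(t,r)$, $t\in N$, are disjoint, and their intersections with $T$ lie in $U_n(\mathcal C)$.

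If $\hat h_n\in\mathcal C$, some $t\in N$ is within $6r$ of $\hat h_n$. On $\Omega_n$, inequalities (1) and (2) then give $\sup_{T_0}G_n\le G_n(t)+4K\sqrt r$. Sum Lemma 10(a) over $t\in N$. ∎

## Appendix B. Missing proofs from Section 4

**Proof of Lemma 12.** Write $\bar X_u=X_u/\sqrt{d_u}$. Let $I$ be an interval of radii whose endpoints have ratio at most $e^m$. In each shell $j$, take an $m^{-8}e^{-j}$-net of the targets with $d_u\in I$. The union $F$ of these nets has size at most $m^C$.

By Dudley's bound and Gaussian concentration, outside an event of probability $e^{-m^2}$, every such $X_u$ is within $e^{-j/2}/m$ of its value at the corresponding net point. Thus
$$\mathbb P(\bar X\le2/m\text{ on }F)\le\mathbb P(\bar X_u\le5/m\text{ whenever }d_u\in I)+e^{-m^2}.$$
Lemma 9 applies with $\|b\|_2\le C/\sqrt m$ and $\Gamma_h(I)\le Cm$. It gives
$$\mathbb P(\bar X\le2/m\text{ on }F)\le Ce^{-\Gamma_h(I)}.\tag{13}$$
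This proves (a).

The first inequality in (b) is subadditivity. For the second, shorten each block to $I_k'=[se^{km},se^{(k+1)m-\sqrt m})$. Lemma 9(a) gives $\Gamma_h(I_k')\ge\Gamma_h(I_k)-C\sqrt m$. Let $F_k$ be the net for $I_k'$. For $u\in F_k$ and $u'\in F_l$ with $k<l$, equation (10) gives
$$0\le\mathrm{Cov}(\bar X_u,\bar X_{u'})\le\sqrt{d_u/d_{u'}}\le e^{-\sqrt m/2-(l-k-1)m/2}.$$
Let $Q$ be the part of the covariance matrix of $\bar X$ on $\bigcup_kF_k$ that lies outside the diagonal blocks. Its row sums show that its operator norm is at most $\gamma:=m^Ce^{-\sqrt m/2}$.

Take $Y\sim N(0,\gamma\,\mathrm{Id}-Q)$, independent of $X$. The blocks of $\bar X+Y$ are then independent. Each $Y_u$ has variance $\gamma$. For large $m$, we thus have $\mathbb P(\max_{F_k}|Y_u|>1/m)\le e^{-m^2}$ for each $k$, and Lemma 17(b) gives $\mathbb P(\max_u|Y_u|\le1/m)\ge2^{-J}$. Using (13),
$$2^{-J}e^{-\Gamma_h(\bigcup_kI_k)}\le\prod_k\mathbb P(\bar X+Y\le1/m\text{ on }F_k)\le\prod_k\Big(Ce^{-\Gamma_h(I_k')}+e^{-m^2}\Big).$$
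The terms $e^{-m^2}$ are absorbed because $\Gamma_h(I_k')\le Cm$. Taking logarithms proves (b). ∎

**Proof of Lemma 13.** Fix a large $m$, and let $\ell$ be an integer bounding the size of $F$ in Lemma 12(a). Up to an additive constant independent of $m$, the cost $\Gamma_h([s,se^m))$ equals the supremum of
$$-\log\mathbb P(X_{u_1}\le0,\ldots,X_{u_\ell}\le0)\tag{14}$$
over targets with $d_{u_i}\in[s,se^m)$. An empty supremum is taken to be zero.

Expression (14) depends only on the correlation matrix. It is continuous on the compact set of correlation matrices with nonnegative entries, since there the probability is continuous and at least $2^{-\ell}$. Approximate (14) within $1$ by a polynomial in the entries. By (10), these entries are semialgebraic functions of the distances among $h,u_1,\ldots,u_\ell$.

The set of distance matrices that can occur is definable, uniformly in $h$. Indeed, by compactness it is the intersection, over $\tau>0$, of the closures of the sets of distance matrices with $u_i\in\mathcal H$ and $\Delta(u_i)\le\tau$. Take the supremum of the polynomial and round down. We obtain a definable function $g$, with finitely many integer values, such that
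$$|g(h,s)-\Gamma_h([s,se^m))|\le C.$$
Define
$$w(h,r)=\exp\Big(-\frac1m\int_r^1g(h,s)\,\frac{ds}s\Big).$$
By Lemma 18, $g(h,\cdot)$ has a uniformly bounded number of jumps, at points definable in $h$. So $w$ is piecewise a finite product of rational powers of these points and of $r$. Hence $w$ is definable.

For $s\in[r,re^m)$, Lemmas 9(a) and 12(b) give
$$-\log p(h,r)=\sum_{k\ge0}\Gamma_h\big([se^{km},se^{(k+1)m})\big)+O\Big(m+\frac{\log(1/r)}{\sqrt m}\Big).$$
Average over $s$ with $\log s$ uniform. The sum becomes $m^{-1}\int_r^1\Gamma_h([s,se^m))\,ds/s$, which is $-\log w(h,r)+O(m^{-1}\log(1/r))$. Choose $m$ large in terms of $\epsilon$. ∎

**Proof of Lemma 14.** Regard $d$ as a pseudometric on $\Theta$. By o-minimality we may assume that $S_n$ is eventually nonempty.

*A reference measure.* Put $\Theta_0=\Theta$. Let $\Theta_{i+1}$ consist of the points of $\Theta_i$ around which some ball meets $\Theta_i$ in a set of dimension less than $\dim\Theta_i$. This set is definable. By separability it is covered by countably many such intersections, so its dimension is smaller than $\dim\Theta_i$. The sequence therefore terminates.

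Decompose all the $\Theta_i$ into cells, each parametrized definably by an open unit cube or a point. Let $\mu$ be the average of the images of the uniform measures under these finitely many maps. Every ball meets some $\Theta_i$ in full dimension, so it contains the image of a subcube.

Let $\iota(s)$ be the infimum, over balls of radius $s$, of the supremal side length of such a subcube. A point cell counts as having side $1$. Each ball of radius $s$ contains one of finitely many fixed balls of radius $s/2$, so $\iota(s)>0$. Since $\iota$ is definable, Lemma 18 gives a constant $D$ with
$$\mu(B(h,s))\ge s^D/C\qquad(h\in\mathcal H,\ s\le1).\tag{15}$$

*Packing numbers as integrals.* Fix an integer $J$, and let $s_j=6\cdot5^jn^{-a}$. For $0\le j<J$, put
$$Z_j(n)=\int_{\{g:\,d(g,S_n)<s_j\}}\frac{\mu(dg)}{\mu(B(g,4s_j))}.$$
The domain is covered by $M(S_n,s_j)$ balls of radius $2s_j$, and each contributes at most $1$. So $Z_j\le M(S_n,s_0)$.

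Conversely, take an $s_J$-separated subset of $S_n$. For each $j<J$, the balls $B(h,s_j)$ around its points are disjoint. Each contributes at least $\mu(B(h,s_j))/\mu(B(h,s_{j+1}))$ to $Z_j$. By (15), the product of these $J$ ratios is at least $n^{-D}/C$, so one of them is at least $n^{-D/J}/C$.

Finally, $S_n$ lies within $n^{-a}$ of the doubling set $T$, so $M(S_n,s_0)\le C_JM(S_n,s_J)$. Altogether,
$$C_J^{-1}n^{-D/J}M(S_n,s_0)\le\sum_{j<J}Z_j(n)\le J\,M(S_n,s_0).\tag{16}$$

*Approximate integration.* Let $f$ be definable, with parameters including $n$, and suppose $0\le f\le n^{C}$. For any rational $\epsilon,A>0$, its integral over a unit cube has a definable approximation $F$ with $F\le\int f\le n^\epsilon F+n^{-A}$ for large $n$.

In one variable, replace values below $n^{-A}$ by zero, and round the others down to integer powers of $n^\epsilon$. The rounded function has boundedly many level sets. Each is a union of boundedly many points and intervals, with definable total length. In several variables, iterate with smaller $\epsilon$ and larger $A$.

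Apply this first to $\mu(B(g,4s_j))$ and then to the outer integral. Both are polynomially bounded below by (15). Thus $\sum_jZ_j(n)$ is within a factor $n^{O(\epsilon)}$ of a positive definable function, which has an exponent by Lemma 18. By (16), the upper and lower limits of $\log M(S_n,s_0)/\log n$ are finite and differ by $O(\epsilon+1/J)$. Let $\epsilon\to0$ and $J\to\infty$. ∎

## Appendix C. Missing proofs from Section 5

**Proof of Proposition 8.** Let the input be uniform on $[0,2]$. Put $\eta=1/2$ on $[0,1]$ and $\eta(1+x)=(1-x)/2$ for $x\in(0,1]$. Let $\mathcal H$ consist of the indicators of subintervals of $[0,1]$ and the functions $g_s=\mathbf 1_{(1,1+s]}$, $s\in[0,1]$. This problem is tame. The subintervals of $[0,1]$ are targets, and $\Delta(g_s)=s^2/4$.

The *gain* of a hypothesis is the number of labels $1$ minus the number of labels $0$ in its positive set. ERM maximizes the gain.

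On $\Omega_n$, the gain of $g_s$ is at most $L^3\sqrt{ns+1}-ns^2/4\le n^{1/3+o(1)}$. A near-ERM can then have positive excess risk only if every subinterval of $[0,1]$ has gain at most $n^{0.4}$. Except with exponentially small probability, $[0,1]$ contains $\lfloor n^{0.2}/4\rfloor$ disjoint runs of $\lceil n^{0.8}\rceil$ consecutive sample points. Each run independently has gain above $n^{0.4}$ with probability bounded below. This proves the upper bound.

For the lower bound, the central limit theorem shows that $g_{n^{-1/3}}$ has gain at least $4n^{1/3}$ with probability bounded below. With probability tending to one, $(1,1+1/n]$ contains fewer than $n^{1/3}$ sample points. Condition on the inputs and on the labels outside $[0,1]$. The ordered labels in $[0,1]$ define a simple random walk of at most $n$ steps. It stays in $[-n^{1/3},n^{1/3}]$ with probability at least $e^{-Cn^{1/3}}$.

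When all three events hold, every subinterval of $[0,1]$ has gain at most $2n^{1/3}$, while every near-ERM has gain at least $3n^{1/3}$. Its output is therefore some $g_s$ with $s>1/n$, whose excess risk exceeds $1/(4n^2)$. ∎

## Appendix D. Technical Lemmas

We use Dudley's entropy bound, Gaussian concentration and Slepian's inequality in their standard forms (Ledoux and Talagrand, 1991).

**Lemma 15 (Regularity).** *For any VC class and large $n$, inequality (2) holds with probability at least $1-Ce^{-L^2}$. The same is true with $W$ in place of $G_n$, on all of $\overline{\mathcal H}$.*

**Proof.** The uniform Bernstein inequality (Hanneke and Xu, 2025, Appendix B), with failure probability $e^{-L^2}$, gives $|G_n(h)-G_n(g)|\le C(L\sqrt{d(h,g)}+L^2/\sqrt n)$ on $\mathcal H$. It extends to $T_0$ by the approximation used for (1).

For $W$, take a $(1/n)$-net of size $n^C$ and apply a union bound over pairs of net points. Dudley's bound and Gaussian concentration bound the oscillations around net points by $CL/\sqrt n$, with the required probability. ∎

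**Lemma 16 (Coupling).** *Let $F\subseteq\mathcal H\cup T_0$ have size at most $L^C$, with $\Delta\le n^{-1/2}$ on $F$. There is a coupling under which, with probability at least $1-Ce^{-L^2}$, the increments of $G_n$ and $W$ on $F$ differ by at most $L^{C_1}/\sqrt n$.*

**Proof.** The dual of a VC class is a VC class (Assouad, 1983). So $F$ divides $\mathcal X$ into at most $C|F|^C$ atoms of positive measure. This remains true for targets, by approximation in $L_1$. Split each atom by label, and represent the resulting cells as consecutive subintervals of $[0,1]$.

The theorem of Komlós, Major and Tusnády (1975) couples the uniform empirical process with a Brownian bridge within $C(\log n+x)/\sqrt n$, except with probability $Ce^{-x}$. Take $x=L^2$ and sum over cells.

The increment $G_n(h)-G_n(g)$ is the empirical process at $(2y-1)(h-g)$. Write the bridge as $f\mapsto W'(f)-W'(1)\mathbb Ef$, where $W'$ is white noise on $L_2(P)$. Then $W(f)=W'((2y-1)f)$ is white noise on $L_2(P_{\mathcal X})$. The centering term has size $|W'(1)|\,|\Delta(h)-\Delta(g)|$. This is at most $2L/\sqrt n$ with the required probability. ∎

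**Lemma 17 (Gaussian inequalities).**

*(a) If a centered Gaussian family has nonnegative covariances, any two events of the form $\{X_u\le0\text{ for all }u\in S\}$ are positively correlated.*

*(b) (Šidák, 1967) Every centered Gaussian vector satisfies $\mathbb P(\max_i|Y_i|\le x)\ge\prod_i\mathbb P(|Y_i|\le x)$.*

*(c) Translating a white noise event by $v\in L_2$ changes $\sqrt{-\log\mathbb P}$ by at most $\|v\|_2/\sqrt2$.*

**Proof.** Part (a) is Slepian's inequality, with the two subfamilies compared to independent copies.

For (c), let the event and its translate have probabilities $e^{-a}$ and $e^{-a'}$, and put $b=\|v\|_2^2/2$. The Cameron–Martin formula and Hölder's inequality give $a'\ge a(1-1/k)-(k-1)b$ for every $k>1$. If $a>b$, take $k=\sqrt{a/b}$ to get $\sqrt{a'}\ge\sqrt a-\sqrt b$. This inequality is trivial if $a\le b$. Exchange the two events to finish. ∎

**Lemma 18 (van den Dries, 1998; Miller, 1994).** *In a polynomially bounded o-minimal structure, definable sets are closed under Boolean operations, projections and closure. They decompose into finitely many cells, each definably homeomorphic to an open cube or a point. A definable family of subsets of $\mathbb R$ has a uniformly bounded number of components. A positive definable function of one variable is asymptotic to $cx^a$, for some $c>0$ and $a\in\mathbb R$, as $x\to\infty$, and likewise as $x\downarrow0$.*

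**Lemma 19 (Brownian motion in a wedge).** *Let a planar Brownian motion start at the vertex of a wedge of angle $\vartheta<\pi$, and put $\zeta=\pi/(2\vartheta)$. As $r\to0$, the probability that it lies in the wedge throughout $[r,1]$ is of order $r^\zeta$.*

**Proof.** From an interior point $x$, the exit time $\tau$ satisfies $\mathbb P_x(\tau>t)\sim c(x)t^{-\zeta}$ with $c(x)>0$ (Spitzer, 1958; Bañuelos and Smits, 1997). Rescale the time interval to $[1,1/r]$, and condition on the position $x$ at time $1$. Fatou's lemma gives the lower bound.

For the upper bound, the wedge is a convex cone, so moving $x$ to the point of its axis at distance $C|x|$ from the vertex can only delay the exit. Scaling then gives $\mathbb P_x(\tau>t)\le C|x|^{2\zeta}t^{-\zeta}$. Integrate over $x$. ∎
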